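# Randomized Balanced Dispersion without Visibility on Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-balanced dispersion, $k$ mobile agents must spread as evenly as possible over the $n$ nodes of a graph. Saxena, Kaur and Mondal studied this problem on dynamic graphs that stay connected and miss at most $\ell$ edges per round. They showed that agents with global communication solve it in $O(k)$ rounds if they see their neighbourhoods, and that for $k=pn$ no deterministic algorithm solves it if they do not. We determine how much randomization can recover, against an adversary that knows the entire past but not the coins of the current round.

For every sufficiently large $\ell$ and every $n\ge\ell$, we construct a graph on which $k=pn$ initially co-located agents without visibility need $2^{\Omega(\ell+\ell^2/p)}$ rounds, even with global communication and a map. For ordinary dispersion with $k=n=\ell$, this is $2^{\Omega(n^2)}$.

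The exponent is optimal up to a constant factor. Agents with global communication, unrestricted memory and computation, and knowledge of $n$ and $\ell$ solve the problem in $\mathrm{poly}(n,k)\cdot 2^{O(\ell+\ell^2/\lceil k/n\rceil)}$ expected rounds. This holds for every $k$, every anonymous graph and every initial configuration. Global communication is essential for such a bound: with face-to-face communication and 1-hop visibility, $pn$ agents need $2^{\Omega(n)}$ rounds on a ring with one missing edge.

**Keywords:** Mobile agents, Dispersion, Load balancing, Dynamic graphs, Randomized algorithms, Lower bounds

## 1. Introduction

Dispersion, proposed by Augustine and Moses [2], asks $k\le n$ agents to occupy distinct nodes of an $n$-node graph. Saxena, Kaur and Mondal [1] extended it to any number of agents, in a form that captures the balancing of indivisible loads.

**Definition 1 ($k$-balanced dispersion [1]).** A configuration of $k$ agents on $n$ nodes is *dispersed* if every node holds $\lfloor k/n\rfloor$ or $\lceil k/n\rceil$ agents. The task is to reach a dispersed configuration and terminate.

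Suppose that an adversary removes up to $\ell$ edges in each round and keeps the graph connected. By [1], the task is easy when the agents communicate globally and see which incident edges are present. If either ability is withdrawn, it becomes unsolvable for $k=pn$, already for $\ell=1$.

These impossibility proofs let the adversary compute the agents' next moves before it removes an edge. They therefore do not apply to agents that toss coins. One might hope that coins replace visibility cheaply, since the agents can guess a route that avoids the missing edges and try again after a failure.

We show that coins do replace visibility, but that repeated guessing is far more expensive than one guess. A guess can be made to succeed with probability $2^{-O(\ell)}$, whatever the size of the graph. However, a node that holds $p$ agents can forward only $p$ of them in a round, and a wrong guess creates new imbalance. A suitable graph forces the agents to make about $\ell/p$ correct guesses before their errors undo the progress. The resulting complexity, for $k=pn$ and up to polynomial factors, is
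$$2^{\Theta(\ell+\ell^2/p)}.$$
Thus, for large $\ell$, balancing $\ell$ agents per node is exponentially easier than placing one agent per node.

## 2. Model

We use the model of [1] and add coins.

**Dynamic graph:** The *footprint* $G=(V,E)$ is simple and connected, with $n\ge2$ nodes. Nodes have neither names nor storage. The edges at each node carry distinct port numbers, which never change. In round $r$, the available graph is a spanning subgraph $\mathcal G_r$ of $G$.

**Definition 2 ($\ell$-bounded 1-interval connectivity [4]).** Every $\mathcal G_r$ is connected and misses at most $\ell$ edges of $G$.

We assume this property throughout, with $\ell\ge1$.

**Agent:** Agents have distinct identifiers, and we do not restrict their memory or local computation. Each synchronous round consists of communication, computation and at most one move per agent. An agent that tries a missing edge stays where it is and learns that the move failed. An agent that crosses an edge learns the port through which it arrives.

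**Communication model:** With *global* communication, every message reaches all agents. With *$l$-hop* communication, there is one exchange per round, and a message reaches the agents within distance $l$. The case $l=0$ is *face-to-face* (f-2-f) communication.

**Visibility model:** With *0-hop* visibility, an agent sees the agents and footprint ports at its own node, but not which edges are present. With *1-hop* visibility, it also sees the present incident edges and the agents at their other ends.

**Randomization and the adversary:** Agents toss independent coins and may send the results in their messages. The adversary knows the algorithm and everything that happened before round $r$, including all earlier coins. It chooses $\mathcal G_r$, possibly at random, before the agents toss the coins of round $r$. If it could also see those coins, the impossibility proofs of [1] would apply again.

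We write $x_v$ for the number of agents at $v$, and call $v$ a *hole* if $x_v=0$. We put $a^+=\max\{a,0\}$, and $d(A)=\sum_{v\in A}d_v$ for a vector $d$ and a set $A$.

## 3. Related work

Agarwalla et al. [5] studied dispersion on dynamic rings. Kshemkalyani, Molla and Sharma [3] treated general 1-interval connected graphs with $k\le n$. They obtained a $\Theta(k)$ time bound under global communication and 1-hop visibility, and proved deterministic impossibility without either one. Saxena and Mondal considered weaker connectivity [6] and, for exploration, limited ranges of communication and visibility [7]. The closest results to ours are the following.

**Theorem 3.1 ([1, Section 7]).** With global communication and 1-hop visibility, $k$-balanced dispersion is solvable deterministically in $O(k)$ rounds.

**Theorem 3.2 ([1, Theorems 6.1 and 6.2]).** Let $k=pn$ and $\ell=1$, and let the footprint be a ring with $n\ge4$. From an undispersed configuration, no deterministic algorithm solves the problem with global communication and 0-hop visibility. The same holds with f-2-f communication and 1-hop visibility.

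We know of no earlier randomized bounds for the two settings of Theorem 3.2. Molla and Moses [8] used randomness to save memory in dispersion on static graphs. For load balancing in dynamic networks, Dinitz et al. [9] proved an $\Omega(n^2)$ time bound for matching-based algorithms, and Gilbert et al. [10] showed that such algorithms cannot balance integral loads. In both works, nodes know their current neighbours. Avin, Koucký and Lotker [11] proved that the simple random walk can have exponential cover time on a dynamic graph. That bound concerns one process, whereas ours hold for all algorithms in the stated models.

We borrow several tools:

- Sliding agents along a path comes from [3].
- The lower bound uses the fault-tolerant paths of Alon and Chung [12].
- Sampling from the cycle space was used by Pritchard and Thurimella [13] to detect small cuts. We have not found our statement on connecting many terminals with two samples (Lemma 6.1) in the literature.
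- The unknown footprint is handled by the halving method of online learning; see Littlestone [14].

**Table 1.** Worst-case time for $k=pn$. Rows 3 to 6 concern only the stated graphs and assumptions.

| Communication | Visibility | Algorithms | Setting | Rounds | Source |
|---|---|---|---|---|---|
| Global | 1-hop | Deterministic | Any footprint | $O(k)$ | [1] |
| Global | 0-hop | Deterministic | Ring, $\ell=1$ | Impossible | [1] |
| F-2-f | 1-hop | Deterministic | Ring, $\ell=1$ | Impossible | [1] |
| Global | 0-hop | Randomized | Some footprint, $n\ge\ell\ge\ell_0$ | $2^{\Omega(\ell+\ell^2/p)}$ | Theorem 5.2 |
| $l$-hop | 1-hop | Randomized | Ring, $\ell=1$ | $\Omega\big(2^{n/(2l+2)}\big)$ | Theorem 5.3 |
| Global | 0-hop | Randomized | Any footprint, $n$ and $\ell$ known | $\mathrm{poly}(n,k)\,2^{O(\ell+\ell^2/p)}$ | Theorem 6.1 |

## 4. Our contribution

Below, $c>0$ and $\ell_0$ are absolute constants.

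1. Let $n\ge\ell\ge\ell_0$ and $k=pn+q$, with $p\ge1$ and $|q|\le c\ell$. We construct a footprint on which co-located agents with global communication and 0-hop visibility need $2^{\Omega(\ell+\ell^2/p)}$ rounds. They need this long even to bring the surplus $\sum_v(x_v-p)^+$ down to $c\ell$. (Theorem 5.2)

2. On a ring with $\ell=1$ and $k=pn$, agents with 1-hop visibility and $l$-hop communication need $\Omega(2^{n/(2l+2)})$ expected rounds from every undispersed configuration. (Theorem 5.3)

3. Given any graph and $t$ terminals, we sample a tree through the terminals without knowing which edges are missing. For every set of $f$ missing edges that leaves the terminals connected, we obtain a tree that avoids them with probability at least $4^{-(f+t-1)}$. (Lemma 6.2)

4. Agents with global communication and 0-hop visibility that know $n$ and $\ell$ solve $k$-balanced dispersion in $\mathrm{poly}(n,k)\cdot2^{O(\ell+\ell^2/\lceil k/n\rceil)}$ expected rounds, for every $k$, footprint and initial configuration. This matches the exponent in item 1. (Theorem 6.1)

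## 5. Lower bounds for $\ell$-bounded 1-interval connected graphs

### 5.1. Lower bound with global communication and 0-hop visibility

**High-level idea:** In each round, the adversary attaches the overloaded nodes to one hub and the underloaded nodes to another. It links the hubs by a chain of $\Theta(\ell)$ four-cycles, each missing a random edge. To make progress, the agents must send a flow through every four-cycle. This gains at most $p$, and it almost always strands more agents along the chain than it delivers.

The agents may disturb the loads on any fixed chain, so we need a supply of undisturbed chains. The following is the case $\varepsilon=1/2$ of the vertex version of the theorem in [12].

**Theorem 5.1 (Alon and Chung [12]).** There is a constant $c_0\ge1$ such that, for every $L\ge1$, some graph $J_L$ with at most $c_0L$ vertices and at most $c_0L$ edges has the following property. After any set of at most half of its vertices is deleted, it still contains a path with $L$ edges.

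Since $J_L$ has more than $L$ vertices, we may delete any $L/2$ of them.

**Construction of the footprint:** Let $n\ge\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant. Let $L$ be the largest multiple of 32 with $80c_0L\le\ell$.

- Take eight disjoint copies of $J_L$. Replace each edge by two paths of length two. We call the resulting four-cycle a *diamond*, and its two new nodes *middle nodes*. Let $I$ be the set of all nodes so far.
- Add two *hubs* $h_1,h_2$, each adjacent to every node of $I$.
- Attach pendant nodes to $h_1$ until there are $n$ nodes. This is possible because $|I|+2\le24c_0L+2\le\ell$.

Ports are numbered arbitrarily. There are at most $32c_0L+48c_0L\le\ell$ non-pendant edges. Hence every connected spanning subgraph is a legal choice for $\mathcal G_r$.

Let $U_1$ consist of $h_1$ and the pendant nodes, and let $U_2=\{h_2\}$. Put $M=L/8$. Let $k=pn+q$ with $p\ge1$ and $|q|\le M/4$, and write $d_v=x_v-p$, so that $d(V)=q$.

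Call a set *admissible* if it equals $U_j\cup S$ for some $j\in\{1,2\}$ and $S\subseteq I$. Our potential is
$$\Psi=\max\{d(A): A\text{ is admissible}\}=\max\{d(U_1),d(U_2)\}+\sum_{v\in I}d_v^+ .$$
Clearly $\Psi\le\sum_{v\in V}d_v^+$. Since $d(V)=q$, we also have
$$2\Psi=q+|d(U_1)-d(U_2)|+\sum_{v\in I}|d_v|.\tag{1}$$

A *chain* $Q$ consists of the vertices $a_0,\dots,a_L$ of a path in one copy of $J_L$, together with the $2L$ middle nodes of its diamonds. Its *weight* is $\sum_{v\in Q}|d_v|$. Let $w$ be the least weight of a chain in the current configuration.

**Lemma 5.1.** If $\Psi\le M$, then $w=0$. If $\Psi>M$, then $w\le\Psi/2$.

*Proof.* Let $\Psi\le M$. By (1), at most $2M+|q|\le L/2$ nodes of $I$ have $d_v\ne0$. In the first copy of $J_L$, delete every such vertex, and delete one end of every edge that has such a middle node. At most $L/2$ vertices are deleted, so Theorem 5.1 gives a chain of weight zero.

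Let $\Psi>M$. By (1), $\sum_{v\in I}|d_v|\le2\Psi+|q|\le4\Psi$. One of the eight copies therefore has total weight at most $\Psi/2$, and any chain in that copy will do. ∎

**Construction of the dynamic graph:** At the beginning of each round, the adversary selects a chain $Q$ of weight $w$ and an admissible set $A^*=U_j\cup S$ with $d(A^*)=\Psi$. Exactly the following edges are present:

- all pendant edges, and the edges $h_ja_0$ and $a_Lh_{3-j}$;
- for each $v\in I\setminus Q$, the edge $vh_j$ if $v\in S$, and the edge $vh_{3-j}$ otherwise;
- three edges of each diamond of $Q$, where the missing edge is chosen uniformly and independently for each diamond.

These edges form a spanning tree, so the choice is legal. The adversary uses only the current loads.

With 0-hop visibility and global communication, the agents learn nothing about $\mathcal G_r$ before they move. Given the past, their attempted moves are therefore independent of the missing diamond edges. Primes will denote values at the end of the round.

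**Lemma 5.2.** Condition on the past and on the moves attempted in the current round. Then:

(a) $\Psi'\ge\Psi-w-p$ always.

(b) Either $\Psi'\ge\Psi-w$ with certainty, or $\Psi'\ge\Psi-w+1$ with probability at least $1-2^{-L/3}$.

*Proof.* Every admissible set $A$ that agrees with $A^*$ outside $Q$ satisfies
$$d(A)\ge\Psi-w.\tag{2}$$

Divide $Q$ into $2L+1$ layers: $\{a_0\}$, the middle nodes of the first diamond, $\{a_1\}$, and so on. For $1\le s\le2L$, let $A_s$ be the union of $A^*\setminus Q$ and the first $s$ layers. Every present edge leaving $A_s$ is one of the two edges from layer $s$ to layer $s+1$.

Agents can leave $A_1$ only from $a_0$. By (2),
$$\Psi'\ge d'(A_1)\ge d(A_1)-x_{a_0}=d(A_1\setminus\{a_0\})-p\ge\Psi-w-p .$$
This proves (a).

For adjacent nodes $u,v$, let $f(u,v)$ be the number of agents trying to move from $u$ to $v$, minus the number trying to move from $v$ to $u$. Let $\phi_s$ be the larger of the two values of $f$ from layer $s$ to layer $s+1$. Choose $s$ minimizing $\phi_s$, and put $\phi=\phi_s$.

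If $\phi\le0$, then $d'(A_s)\ge d(A_s)$, whichever edges are missing. By (2), the first alternative of (b) holds.

Now let $\phi\ge1$. Then $d'(A_s)\ge d(A_s)-2\phi$. In the diamond between $a_{i-1}$ and $a_i$, we select a middle node $b_i$ and mark one edge as follows.

- **The middle nodes lie outside $A_s$.** By the minimality of $\phi$, we can choose $b_i$ with $f(a_{i-1},b_i)\ge\phi$. Mark $b_ia_i$. If this edge is missing, then $a_{i-1}b_i$ is the only present edge at $b_i$, so $d'_{b_i}\ge d_{b_i}+\phi$.
- **The middle nodes lie inside $A_s$.** Choose $b_i$ with $f(b_i,a_i)\ge\phi$, and mark $a_{i-1}b_i$. If this edge is missing, then $d'_{b_i}\le d_{b_i}-\phi$.

The marks depend only on what we conditioned on. The number $Z$ of missing marked edges is therefore binomial with parameters $L$ and $1/4$.

Modify $A_s$ at each of these $Z$ diamonds, adding $b_i$ in the first case and removing it in the second. The resulting set $A$ is admissible and agrees with $A^*$ outside $Q$. Hence
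$$\Psi'\ge d'(A)\ge d(A)-2\phi+Z\phi\ge\Psi-w+(Z-2)\phi .$$
This is at least $\Psi-w+1$ when $Z\ge3$. Finally, for large $L$,
$$\Pr[Z\le2]\le\binom L2\left(\tfrac34\right)^{L-2}\le2^{-L/3}.\qquad∎$$

**Theorem 5.2.** There are constants $c>0$ and $\ell_0$ such that, for all $n\ge\ell\ge\ell_0$, some $n$-node footprint has the following property. Let $k=pn+q$ agents start at one node, where $p\ge1$ and $|q|\le c\ell$. Then there is an $\ell$-bounded 1-interval connected adversary against which every randomized algorithm with global communication and 0-hop visibility satisfies
$$\Pr\Big[\textstyle\sum_v(x_v-p)^+\le c\ell\text{ at some time within }T\text{ rounds}\Big]\le(T+1)\,2^{-c(\ell+\ell^2/p)}$$
for all $T$. In particular, $k$-balanced dispersion takes $2^{\Omega(\ell+\ell^2/p)}$ expected rounds. The bound remains valid when nodes have names and storage, and the agents know the footprint and all parameters.

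*Proof.* Use the construction above. Let $\Psi_r$ be the potential after $r$ rounds, and let $\sigma$ be the first $r$ with $\Psi_r\le M/4$. Initially, at least $|I|-1\ge L$ nodes of $I$ are holes, so (1) gives $\Psi_0>M$.

*A bound for every $p$.* By Lemma 5.1, $\Psi>M/4$ implies $\Psi-w>M/4$. Lemma 5.2(b) and a union bound give
$$\Pr[\sigma\le T]\le T\,2^{-L/3}.\tag{3}$$

*A bound for $p\le L/64$.* Put
$$\lambda=\frac{L}{4p}\ge16,\qquad Y_r=2^{-\lambda\Psi_r},\qquad\epsilon=2^{-3\lambda M/8}.$$
If $\Psi_r\le M$, then $w=0$, and Lemma 5.2 gives
$$\mathbb E[Y_{r+1}\mid\text{past}]\le Y_r\max\{1,\;2^{-\lambda}+2^{-L/3}2^{\lambda p}\}=Y_r ,$$
because $2^{-\lambda}+2^{-L/12}\le1$.

If $\Psi_r>M$, then Lemmas 5.1 and 5.2(a) give $\Psi_{r+1}\ge M/2-p\ge3M/8$. Thus $Y_{r+1}\le\epsilon$.

In both cases, $Y$ grows by at most $\epsilon$ in conditional expectation. Since $Y_0\le\epsilon$, we get $\mathbb E[Y_{\min\{T,\sigma\}}]\le(T+1)\epsilon$. As $Y_\sigma\ge2^{-\lambda M/4}$, Markov's inequality yields
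$$\Pr[\sigma\le T]\le(T+1)\,2^{-\lambda M/8}=(T+1)\,2^{-L^2/(256p)}.\tag{4}$$

For $p>L/64$, inequality (4) follows from (3). So both inequalities hold for every $p$.

Since $L=\Theta(\ell)$, we can fix $c>0$ such that $c\ell\le M/4$ and $c(\ell+\ell^2/p)\le\max\{L/3,\,L^2/(256p)\}$. A configuration with surplus at most $c\ell$ has $\Psi\le M/4$, which proves the stated inequality. A dispersed configuration has surplus $q^+\le c\ell$, which gives the time bound.

The only property of the agents that we used is that they choose their moves without observing $\mathcal G_r$. Node names, storage and a map do not change this. ∎

### 5.2. Lower bound with 1-hop visibility and $l$-hop communication

The bound of Theorem 5.2 does not grow with $n$. The situation is different when communication is local. The next proof adds an independence argument to the comparison of two ring snapshots used in [1, Theorem 6.1].

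**Theorem 5.3.** Let the footprint be a ring with $n\ge4$, let $\ell=1$ and $k=pn$, and put $N=\lfloor(n-3)/(2l+2)\rfloor$. Consider any randomized algorithm with 1-hop visibility and $l$-hop communication, and any undispersed initial configuration. Against some adversary, the probability of reaching a dispersed configuration within $T$ rounds is at most $T2^{-N}$.

*Proof.* Consider a round that begins undispersed, and condition on the past. Number the ring $v_0,\dots,v_{n-1}$ so that $x_{v_0}\ne p$. The adversary will remove either $v_0v_1$ or $v_{n-1}v_0$.

For the round to end dispersed, the net number of agents crossing from $v_i$ to $v_{i+1}$, where $1\le i\le n-2$, must be
$$\sum_{j=1}^i(x_{v_j}-p)\ \text{ in the first case},\qquad\sum_{j=0}^i(x_{v_j}-p)\ \text{ in the second.}$$
These two values differ.

Choose $N$ disjoint blocks of $2l+2$ consecutive nodes among $v_2,\dots,v_{n-2}$. The net flow on the central edge of a block depends only on the fresh coins in that block and on the edges incident to it. These $N$ flows are therefore independent, and their distributions are the same in both cases.

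Suppose that the flow of block $j$ takes its first required value with probability $\alpha_j$. The product of the two success probabilities is at most $\prod_j\alpha_j(1-\alpha_j)\le4^{-N}$. The adversary picks a case with success probability at most $2^{-N}$, and a union bound over the rounds gives the claim. ∎

## 6. $k$-balanced dispersion without visibility

In this section, the agents have global communication and 0-hop visibility, and they know $n$ and $\ell$. They broadcast all observations and coins, so they act as one controller. In particular, they know $k$, the load of each occupied node and the number of holes.

**High-level idea:** The agents make repeated *attempts*, each with two phases. Phase 1 moves one agent's worth of load at a time and reverses failed moves. It brings the configuration within $2\ell$ relocations of a dispersed one. Phase 2 then hopes for $O(1+\ell/\lceil k/n\rceil)$ correct guesses in a row. A guess may have to connect $\Theta(\ell)$ nodes, and we first show that it can still succeed with probability $2^{-O(\ell)}$.

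### 6.1. Connecting terminals around unknown missing edges

Let $H$ be a loopless multigraph and $R$ a set of $t\ge1$ vertices, called *terminals*. Let $\mathcal P(H,R)$ be the family of edge sets in which every non-terminal has even degree. It is a vector space over $\mathbb F_2$, with symmetric difference as addition. An edge set *connects* $R$ if all terminals lie in one of its components.

**Lemma 6.1.** Suppose that $R$ lies in one component of $H$. If $X_1,X_2$ are independent and uniform in $\mathcal P(H,R)$, then $X_1\cup X_2$ connects $R$ with probability at least $4^{-(t-1)}$.

*Proof.* We may assume that $H$ is connected. Let $\mu$ be the dimension of its cycle space. Sending an edge set to its odd-degree vertices maps $\mathcal P(H,R)$ onto the even subsets of $R$, and the kernel is the cycle space. Thus $|\mathcal P(H,R)|=2^{\mu+t-1}$. It suffices to find $4^\mu$ pairs whose union connects $R$.

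We generate these pairs by a branching procedure. It maintains $Y_1,Y_2\in\mathcal P(H,R)$, both initially empty. In each *colour* $i\in\{1,2\}$, every edge is either *free* or *frozen*, and initially all edges are free. There are two operations.

- **Toggle in colour $i$.** Add to $Y_i$ a path between two terminals whose edges are all free in colour $i$.
- **Freeze a free edge $e$ in colour $i$.** If $e$ lies on a cycle of edges free in colour $i$, split into two branches and add one such cycle to $Y_i$ in one of them. Whether or not there is a split, declare $e$ frozen in colour $i$.

Freezing does not change the odd-degree vertices of $Y_i$. Once $e$ is frozen in colour $i$, its membership in $Y_i$ never changes. Different branches therefore end in different pairs.

A split occurs exactly when the dimension of the cycle space of the free edges of a colour drops by one. If we continue until every edge is frozen in both colours, each branch splits exactly $2\mu$ times. We obtain $4^\mu$ distinct pairs, whatever the order of the operations. It remains to choose an order for which every final pair connects $R$.

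Call an edge *kept* if, for some $i$, it is frozen in colour $i$ and belongs to $Y_i$. We maintain disjoint vertex sets $K_1,K_2$, with union $K$, such that:

1. every edge frozen in colour $i$ has an end in $K_i$;
2. every vertex of $K_i$ is joined to a terminal by a path inside $H[K_i]$;
3. all odd-degree vertices of $Y_1$ and $Y_2$ lie in $K$;
4. the kept edges connect $K$.

Initially, $K_1$ consists of one terminal and $K_2$ is empty.

Suppose that some terminal $u$ lies outside $K$. Take a path from $u$ that meets $K$ only in its last vertex. By symmetry, assume that this vertex lies in $K_2$. Using property 2, extend the path inside $K_2$ to a terminal. The whole path avoids $K_1$, so its edges are free in colour 1 by property 1. Toggle it in colour 1. Now $u$ is the only odd-degree vertex of $Y_1$ outside $K$.

Put $S=\{u\}$ and repeat the following. The set $S$ is disjoint from $K$ and contains exactly one odd-degree vertex of $Y_1$, so some edge $e\in Y_1$ leaves $S$.

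- If $e$ is free in colour 1, freeze it in colour 1.
- If $e$ is already frozen in colour 1, then it is kept. Stop if its other end lies in $K$. Otherwise, add that end to $S$.

Every repetition freezes an edge, enlarges $S$ or stops. Hence the loop stops in every branch. At that point, kept edges connect $S$ internally and join it to $K$, and every newly frozen edge has an end in $S$. Adding $S$ to $K_1$ restores properties 1–4.

Continue until $R\subseteq K$, and then freeze all remaining edges. By property 4, every final pair connects $R$. ∎

**Lemma 6.2.** Let $F$ be an edge set such that $R$ lies in one component of $H-F$, and let $X_1,X_2$ be independent and uniform in $\mathcal P(H,R)$. With probability at least $4^{-(|F|+t-1)}$, the set $X_1\cup X_2$ avoids $F$ and connects $R$.

*Proof.* The space $\mathcal P(H-F,R)$ has codimension at most $|F|$ in $\mathcal P(H,R)$. Both samples lie in it with probability at least $4^{-|F|}$. Conditioned on this event, they are independent and uniform in it. Apply Lemma 6.1 to $H-F$. ∎

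### 6.2. Predicting the footprint

The agents have no map, so they will apply Lemma 6.2 to a predicted graph.

A *hypothesis* is a simple port-labelled graph on $\{1,\dots,n\}$, together with a placement of the initial groups of co-located agents. There are at most $n^{n^2}\cdot n^n\le2^\Lambda$ hypotheses, where $\Lambda=2n^2\log_2n$.

A hypothesis and the record of successful moves determine all later positions. The hypothesis is *consistent* if it reproduces all degrees, arrival ports and co-locations observed so far. The set of consistent hypotheses never grows, and it always contains the true one.

Occupied nodes are identified by the agents currently on them. The *outcome* of a port at an occupied node is $(v,j)$ if it leads to port $j$ of an occupied node $v$, and is $\bot$ if it leads to a hole. The *prediction* for the port is the outcome given by more than half of the consistent hypotheses. If there is no such outcome, the prediction is $\bot$. Note that if $(u,i)$ is predicted to lead to $(v,j)$, then $(v,j)$ is predicted to lead to $(u,i)$.

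A round is *clean* if, at every occupied node, every port whose edge is present is predicted correctly. The agents need not know whether a round is clean, but this is determined before they toss its coins.

They use the following two procedures.

**Test.** Choose a port uniformly among all ports of occupied nodes. One agent tries it, and all others stay.

**Connect$(O,R)$.** Here $O$ is a nonempty set of occupied nodes.

- Form a multigraph $H$ on $O$, with one edge for each pair of ports in $O$ that are predicted to lead to each other.
- If $|O|<n$, add a vertex $\bot$, and let each remaining port in $O$ give an edge to $\bot$.
- For the terminal set $R\subseteq V(H)$, sample $X_1,X_2$ independently and uniformly from $\mathcal P(H,R)$. Return a tree in $X_1\cup X_2$ that contains $R$, if there is one.

**Lemma 6.3.**

(a) In a round that is not clean, Test eliminates at least half of the consistent hypotheses with probability at least $1/n^2$.

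(b) In a clean round, with probability at least $4^{-(2\ell+|R|-1)}$, Connect$(O,R)$ returns a tree whose edges are all present and lead where $H$ says. Here $\bot$ stands for a node outside $O$.

*Proof.* (a) With probability at least $1/n^2$, the chosen port has a present edge and a wrong prediction. Since the other agents stay, the moving agent observes the true outcome. At most half of the hypotheses give this outcome, as otherwise it would have been predicted.

(b) Let $F$ consist of the edges of $H$ that use a port of a missing edge. Then $|F|\le2\ell$. Since the round is clean, $H-F$ is $\mathcal G_r$ with the nodes outside $O$, if any, merged into $\bot$ and loops discarded. This graph is connected, so Lemma 6.2 applies. ∎

We call a use of Connect *lucky* if the event in (b) occurs.

### 6.3. The algorithm

Set
$$p=\lfloor k/n\rfloor,\qquad\bar p=\max\{p,1\},\qquad B=\lfloor\ell/\bar p\rfloor+1,$$
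$$\beta=n^{-1}4^{-(2\ell+1)B},\qquad W=4B\lceil4k/\beta\rceil+4B .$$

In a *slide* along a path, one agent at each node except the last tries the next edge, all in the same round. The slide is *complete* if all these moves succeed. In a clean round, a complete slide uses only correctly predicted ports. Its net effect is then to transfer one agent from the first node to the last.

The agents terminate as soon as the configuration is dispersed. Until then, they run attempts of at most $W$ rounds each. In every round, using a fresh coin, they *interrupt* the attempt with probability $1/(2W)$. They then spend that round on Test and begin a new attempt in the next round. An uninterrupted attempt runs as follows.

**Phase 1.** Each agent has a *home*, initially its current node. An agent that is not at home is *away*. An away agent is always at a neighbour of its home and remembers the port leading there. It tries this port in every round of the phase.

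Let $z_v$ be the number of agents that are at home at $v$. Call $v$ *staffed* if $z_v\ge1$, and let $O$ be the set of staffed nodes.

The agents perform $B\lceil4k/\beta\rceil$ *steps* with threshold $\theta=p$, skipping these if $p=0$. They then perform equally many steps with threshold $\theta=p+1$. A step has two rounds.

- **First round.** If some node $u$ has $z_u>\theta$, the agents do the following.
  1. Put $g=\bot$ if $|O|<n$. Otherwise, choose $g$ uniformly among the nodes other than $u$.
  2. Run Connect$(O,\{u,g\})$. If it returns a tree, slide along the $u$–$g$ path of the tree, using agents that are at home.
  3. If the slide is complete, every sliding agent adopts its new node as its home. Otherwise, all homes stay unchanged, and the sliding agents that moved become away.
- **Second round.** Only away agents try to move.

**Phase 2.** Homes are forgotten. Define the *defect*
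$$\delta(x)=\min_\tau\sum_v(x_v-\tau_v)^+,$$
where $\tau$ ranges over the dispersed load vectors. This is the least number of agents that must be relocated. The phase has $4B$ rounds, each of one of two types.

- **Case 1: there is a hole.** Let $O$ be the set of occupied nodes and $u$ a node of maximum load. Run Connect$(O,\{u,\bot\})$. If it returns a tree, slide along the $u$–$\bot$ path of the tree.
- **Case 2: there is no hole.** Here $p\ge1$. Choose $\tau$ attaining $\delta(x)$, and run Connect$(V,R)$ with $R=\{v:x_v\ne\tau_v\}$. If it returns a tree, plan $\min\{p,\delta(x)\}$ paths in the tree, one after another, starting from the planned loads $x$.

  Each path goes from a node whose planned load exceeds its target in $\tau$ to a nearest node whose planned load is below its target. It transfers one unit of planned load. The agents slide along all these paths simultaneously.

### 6.4. Correctness and analysis of the algorithm

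**Lemma 6.4.** In Case 2, every node has enough agents for the planned slides.

*Proof.* There are at most $p$ paths, so a node with $x_v\ge p$ has enough agents. Suppose that $x_v<p\le\tau_v$. Then $v$ never starts a path. Since each path ends at a nearest node below its target, no path passes through $v$ until $\tau_v-x_v\ge p-x_v$ paths have ended there. Hence at most $x_v$ paths leave $v$. ∎

**Lemma 6.5.** Let $D^-(x)=\sum_v(p-x_v)^+$ and $D^+(x)=\sum_v(x_v-p-1)^+$. Then $\delta(x)=\max\{D^-(x),D^+(x)\}$. In an undispersed configuration, transferring one agent from a node of maximum load to a node of minimum load reduces $\delta$ by one.

*Proof.* One relocation reduces each of $D^-$ and $D^+$ by at most one, so $\delta\ge\max\{D^-,D^+\}$. In an undispersed configuration, the maximum load is at least $p+1$ and the minimum load is at most $p$. The stated transfer therefore increases neither quantity, and it reduces each positive one by one. Repeating it proves both claims. ∎

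We say that an attempt *wins* if it reaches a dispersed configuration or contains a round that is not clean.

**Lemma 6.6.** After any history and against any adversary, with probability at least $1/2$, an uninterrupted attempt either wins during Phase 1 or ends that phase with $\delta(x)\le2\ell$.

*Proof.* We follow the attempt only until it wins, so all rounds considered are clean. In the probability bounds below, a win counts as a favourable outcome.

*At most $\ell$ agents are away between steps.* We claim that each edge is the way home for at most one agent. The agents that become away in a slide have crossed distinct edges. Those edges were present, so any earlier away agent that used one of them returned home in the same round. The claim follows by induction. After the second round of a step, the way home of every away agent is an edge that was missing in that round. There are at most $\ell$ such edges.

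*A monotone potential.* Let $y_v$ be the number of agents whose home is $v$, and put
$$\Phi_\theta=\sum_v\min\{y_v,\theta\}.$$
The vector $y$ changes only in a complete slide. With threshold $\theta$, such a slide transfers one unit of $y$ from a node $u$ with $y_u\ge z_u>\theta$ to a node $v$. It does not decrease $\Phi_{\theta'}$ for any $\theta'\le\theta$, and it increases $\Phi_\theta$ if $y_v<\theta$. The goal of the steps with threshold $\theta$ is
$$\Phi_\theta\ge\min\{k,\theta n\}-\ell.\tag{5}$$

*Progress towards the goal.* Suppose that (5) fails at the beginning of a step. Some node has $z_u>\theta$, since otherwise $\Phi_\theta\ge\sum_vz_v\ge k-\ell$. Also, some node has $y_v<\theta$, since otherwise $\Phi_\theta=\theta n$.

Call a node *deserted* if $z_v=0$ and $y_v\ge\theta$. A deserted node is the home of at least $\theta\ge\bar p$ away agents. Hence there are at most $B-1$ deserted nodes. We distinguish two cases.

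- Some node is not staffed. With probability at least $4^{-(2\ell+1)}$, Connect is lucky and a complete slide ends at an unstaffed node. Then either $\Phi_\theta$ increases or a deserted node becomes staffed. No new deserted node appears: every staffed node stays staffed, and the other unstaffed nodes keep their values of $y$.
- All nodes are staffed. With probability at least $n^{-1}4^{-(2\ell+1)}$, the target satisfies $y_g<\theta$ and Connect is lucky. Then $\Phi_\theta$ increases.

A run of these favourable steps increases $\Phi_\theta$ within $B$ steps, and only its last step can be of the second kind. So, while (5) fails, each block of $B$ steps increases $\Phi_\theta$ or wins with conditional probability at least $\beta$.

At most $k$ increases are needed. The expected number of blocks until (5) holds or the attempt wins is thus at most $k/\beta$. By Markov's inequality, $\lceil4k/\beta\rceil$ blocks suffice with probability at least $3/4$.

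*The end of the phase.* Steps with threshold $p+1$ do not decrease $\Phi_p$, and (5) is trivial for $\theta=0$. With probability at least $1/2$, therefore, the attempt wins or (5) holds for both $p$ and $p+1$. In the latter case,
$$D^-(y)=pn-\Phi_p\le\ell,\qquad D^+(y)=k-\Phi_{p+1}\le\ell .$$
The vector $x$ differs from $y$ by at most $\ell$ relocations. Lemma 6.5 gives $\delta(x)\le2\ell$. ∎

**Lemma 6.7.** After any history and against any adversary, an uninterrupted attempt wins with probability at least $\gamma=\frac12\,4^{-24\ell B}$.

*Proof.* Suppose that Phase 2 starts with $\delta(x)\le2\ell$. Consider a run of clean rounds in which Connect is always lucky.

A round of Case 1 transfers an agent from a node of maximum load, which holds at least two agents, to a hole. It reduces both the defect and the number of holes by one. If $p\ge1$, there are at most $D^-(x)/p\le2\ell/p$ holes at the start. If $p=0$, the defect vanishes after at most $2\ell$ such rounds. In either case, there are at most $2\ell/\bar p\le2B$ rounds of Case 1.

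A round of Case 2 moves loads towards $\tau$ without passing it, so it creates no hole. It reduces the defect by at least $\min\{p,\delta(x)\}$. At most $\lceil2\ell/p\rceil\le2B$ such rounds are needed.

The run therefore reaches a dispersed configuration within $4B$ rounds. Throughout the run, every use of Connect has at most $2\delta(x)\le4\ell$ terminals. By Lemma 6.3(b), each round is lucky or not clean with conditional probability at least $4^{-6\ell}$. Combining this with Lemma 6.6 gives the claim. ∎

**Theorem 6.1.** Let $k\ge1$ agents be placed arbitrarily on an $\ell$-bounded 1-interval connected graph with $n$ anonymous nodes. Suppose that they have global communication, 0-hop visibility, unrestricted memory and computation, and knowledge of $n$ and $\ell$. Then the algorithm terminates only in a dispersed configuration, and its expected number of rounds is at most
$$O(k^2n^6\log n)\cdot2^{O(\ell+\ell^2/\lceil k/n\rceil)}.$$

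*Proof.* The agents know $n$ and all positive loads, so they recognize a dispersed configuration without error.

Let $U$ be the number of rounds before termination that are not clean. By Lemma 6.3(a), each such round eliminates at least half of the consistent hypotheses with conditional probability at least $1/(2Wn^2)$. This can happen at most $\Lambda$ times. Hence
$$\mathbb E[U]\le2Wn^2\Lambda .$$

The interruption coins are independent of all other coins. With probability at least $1/2$, none of the $W$ interruption coins of an attempt fires. Conditioned on this event, the attempt is an uninterrupted attempt against a legal adversary. By Lemma 6.7, every attempt wins with conditional probability at least $\gamma/2$.

At most $U+1$ attempts win. If $N$ is the number of attempts started, then $(\gamma/2)\,\mathbb E[N]\le\mathbb E[U]+1$. The expected running time is therefore at most
$$W\,\mathbb E[N]\le\frac{2W}{\gamma}\,\big(2Wn^2\Lambda+1\big).$$

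Finally, $W\le kn\,2^{O(\ell B)}$ and $1/\gamma=2^{O(\ell B)}$. Since $\bar p\ge\lceil k/n\rceil/2$, we have $\ell B\le\ell+2\ell^2/\lceil k/n\rceil$. ∎

**Remark 6.1.** Let $k=pn$ with $p\le n^{O(1)}$, and let $\ell\le n$. In the setting of Theorem 6.1, Theorems 5.2 and 6.1 show that expected time polynomial in $n$ is achievable on all footprints exactly when $\ell+\ell^2/p=O(\log n)$. With one agent per node, the agents can tolerate $\Theta(\sqrt{\log n})$ missing edges in polynomial time. With at least $\log n$ agents per node, they can tolerate $\Theta(\log n)$.

## 7. Conclusion

Randomization removes the need for visibility in balanced dispersion with global communication. For $k=pn$ and $n\ge\ell$, the worst-case cost is $2^{\Theta(\ell+\ell^2/p)}$ rounds, up to factors polynomial in $n$ and $k$. Randomization does not replace global communication in the same way, since a single missing edge already forces f-2-f agents to spend time exponential in $n$.

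Our bounds match only when $n\ge\ell$ and $k$ is within $c\ell$ of a positive multiple of $n$. We have not determined the complexity for other values of $k$, or for dense footprints with $\ell$ much larger than $n$. The algorithm also relies on exhaustive local computation to predict the footprint. It would be interesting to obtain the same exponent with polynomial computation and small memory.
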